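# Sharp Memory–Convergence Tradeoffs for Anderson Mixing and General Fixed-Point Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Short-term recurrence Anderson mixing (ST-AM) stores a constant number of vectors, yet it matches full-memory Anderson mixing (AM) on strongly convex quadratics. We determine how far this phenomenon extends. We consider all solvers that keep $m$ vectors of $\mathbb R^d$ between function evaluations and update them by arbitrary semialgebraic maps. For nonsymmetric linear problems, the optimal number of evaluations is $d+\Theta(d/m)$. If evaluations have a relative error $\eta\to0$, the optimal number needed for accuracy $\eta^N$ is $\Theta(d+Nd/m)$, even on strongly convex quadratics. Constant memory is then slower than full memory by a factor of order $d$. For maps with a Lipschitz Jacobian, evaluated up to second-order errors, the optimal order of convergence per evaluation satisfies $d\ln\rho=\ln m+O(\ln\ln m)$. A form of AM that recomputes its history attains the last two bounds. For exactly evaluated nonlinear maps, we prove corresponding lower bounds with $\sqrt{md}$ in place of $m$.

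## 1 Introduction

Anderson mixing (Anderson, 1965) accelerates a fixed-point iteration for $g:\mathbb R^d\to\mathbb R^d$ by extrapolating from stored iterates and residuals. When $d$ is large, storage limits the length of this history. The same constraint governs the design of Krylov and quasi-Newton methods.

Wei, Bao & Liu (2022) showed that in one important case a short history costs nothing. Their ST-AM keeps two corrected pairs of vectors and is equivalent to full-memory AM on strongly convex quadratics. In their experiments it also competes with long-memory methods on nonsymmetric, nonlinear and stochastic problems. Their theorems for those problems establish convergence, but do not compare it with that of full memory.

This leaves a basic question: can a sufficiently clever correction of a few vectors replace a long history, and if not, what is each additional vector worth? An answer must cover every way of compressing the history. It must also count real numbers rather than bits, since the equivalence for ST-AM is a statement about exact arithmetic.

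We answer the question in such a model. Our contributions are the following.

1. **Linear problems.** Without symmetry, every method with $m$ vectors needs $d+\Omega(d/m)$ evaluations, whereas full memory needs $d+1$. This is a quantitative form of the Faber–Manteuffel obstruction that assumes nothing about the form of the recurrence. It shows that the overhead of IDR($s$) is optimal up to a constant factor.

2. **Noisy and nonlinear problems.** Suppose evaluations follow a linear model to $q$ digits. We prove that $d/2$ further evaluations gain at most $O(mq)$ digits. This gives sharp laws for the linear rate and for the order of convergence. Both laws hold even for symmetric problems.

3. **An optimal method.** Recomputed Anderson mixing (RC-AM) attains both laws. With $\sqrt d$ vectors, its efficiency $\ln\rho$ is asymptotically half that of the full-memory secant method.

4. **Exact evaluations.** Nonlinearity alone, without evaluation errors, already forces a slowdown of order $\sqrt{d/m}$. Here our upper and lower bounds do not match.

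## 2 Related work

Full-memory AM is essentially GMRES on linear problems (Walker & Ni, 2011). Short recurrences for symmetric problems were developed by Wei et al. (2022; 2023) and Tang et al. (2024). Lerman & Zhang (2026) study the rate of windowed AM. These works analyze particular algorithms.

Faber & Manteuffel (1984) characterized the matrices that admit optimal Krylov recurrences of a prescribed short form. Their theorem does not restrict other algorithms. Indeed, IDR($s$) generically solves a nonsymmetric system with about $d+d/s$ products and $O(s)$ vectors (Sonneveld & van Gijzen, 2008).

For nonlinear equations, the multivariate secant method has the order given by $\rho^{d+1}=\rho^d+1$ under a general-position assumption (Ortega & Rheinboldt, 1970). Thus $d\ln\rho\sim\ln d$. Reusing a stored Jacobian gives the same leading term (Shamanskii, 1967; Brent, 1973). The classical short-memory guarantee is $d$-step quadratic convergence (Cohen, 1972), which corresponds to $d\ln\rho=O(1)$.

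Memory–query tradeoffs for nonsmooth convex optimization were proposed by Woodworth & Srebro (2019) and proved by Marsden et al. (2022), Blanchard et al. (2023) and Menart et al. (2026). Those results count bits. Matrix-vector lower bounds such as that of Dereziński et al. (2026) do not involve memory.

We borrow several ideas. Dividing a run into windows is standard in the bit model. Measuring a real message by its dimension goes back to Abelson (1980). The proof of Theorem 1 adapts the encoding argument of Yao (1990), and Lemma 3 uses Gaussian conditioning as in Simchowitz et al. (2018). The factorization behind RC-AM comes from block Wiedemann methods (Coppersmith, 1994; Eberly et al., 2006). Fast repeated solves are also known for IDR (Neuenhofen & Greif, 2018).

## 3 Methodology

Write $r(x)=g(x)-x$ for the residual and $x^*$ for the fixed point. Norms are Euclidean or spectral. Let $\mathbb M$ be either the space of all real $d\times d$ matrices or the space of symmetric ones, and put
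$$\mathcal A=\{A\in\mathbb M:\|I-A\|<1\}.$$
For $A\in\mathcal A$, the residual $r(x)=A(x^*-x)$ comes from a contraction. For symmetric $A$ it is the negative gradient of a strongly convex quadratic.

### 3.1 Methods with limited memory

A *method with memory $M$* consists of maps $X_k,\Phi_k$ that generate
$$x_k=X_k(S_{k-1}),\qquad S_k=\Phi_k(S_{k-1},y_k)\in\mathbb R^M,\qquad S_0=0,\tag{1}$$
where $y_k$ is the value returned for $r(x_k)$. The initial guess is $x_1=0$. The method has *$m$ vectors* if $M=md$.

The method is *semialgebraic* if all its maps are. This allows arithmetic, roots, comparisons, pseudoinverses, eigenvalue computations and arbitrary fixed constants. The work inside a step is unrestricted. ST-AM, windowed AM, L-BFGS and IDR are examples, including their usual restarts and safeguards. Some regularity assumption is necessary, because one real number can otherwise encode the whole history.

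### 3.2 Linear problems

Here $r(x)=b-Ax$ is evaluated exactly, and $A$ need not be symmetric.

**Theorem 1.** *(i) Fix $b\ne0$. Suppose a method with memory $M$ returns $x_{n+1}=A^{-1}b$ for all $A$ in a nonempty open set of nonsingular matrices, and its states and points depend continuously on $A$ in that set. Then*
$$n\ge d-2+\frac{(d-1)^2}{4M+6d}.\tag{2}$$
*(ii) For $1\le s\le d$, a semialgebraic method with $15s$ vectors returns $A^{-1}b$ after $d+\lceil d/s\rceil$ evaluations, for almost every $(A,b)$.*

The proof is in Appendix B.1. Part (ii) is the known IDR count, which we prove in order to make the genericity condition explicit. Part (i) applies to every semialgebraic method that succeeds on a set of positive measure. Hence the optimal count is $d+\Theta(d/m)$ for $15\le m\le d/20$. Terminating within $d+O(1)$ evaluations requires memory $\Omega(d^2)$.

**Remark 1.** The open set can be an arbitrarily small ball around a symmetric positive definite matrix. The proof uses perturbations $wu^{\mathrm T}$ that the first $d-1$ evaluations cannot detect. Such a perturbation is symmetric only if $w$ is parallel to $u$, which is why ST-AM escapes the bound on symmetric problems.

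### 3.3 Noisy and nonlinear problems

Now let $r(x)=A(x^*-x)$ with $A\in\mathcal A$ and $\|x^*\|<1$, and let the method receive
$$y_k=r(x_k)+\eta\|r(x_k)\|^{1+\alpha}\theta_k,\qquad\|\theta_k\|<1.\tag{3}$$
The exponent $\alpha\ge0$ is rational. The maps in (1) may depend semialgebraically on $\eta$.

The case $\alpha=0$ describes relative errors, such as multiplicative gradient noise. The case $\alpha=1$ describes local convergence. To see this, start at distance $\epsilon$ from the fixed point of a map with a Lipschitz Jacobian, and rescale this distance to order one. The nonlinearity, together with any evaluation error $O(\|r\|^2)$, then has the form (3) with $\eta=O(\epsilon)$.

We measure accuracy by the exponent
$$p_n=\lim_{\eta\to0}\frac{\ln\min_{k\le n}\|x_k-x^*\|}{\ln\eta}\in[0,\infty].$$
For fixed $(A,x^*,\theta)$ the limit exists, because the error is semialgebraic in $\eta$.

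**Theorem 2.** *For either choice of $\mathbb M$, every semialgebraic method with memory $M$ satisfies the following for almost every $(A,x^*,\theta_1,\theta_2,\ldots)$. We have $p_d=0$, and for all $n\ge1$ and $1\le\tau\le d-1$,*
$$p_{n+\tau}\le p_n+\frac{M+2d+1}{d-\tau}\,(1+\alpha p_n).\tag{4}$$

The proof is in Appendix B.2.

**Remark 2.** The errors need not be adversarial: (4) holds almost surely for independent $\theta_k$ uniform in the unit ball. Randomized methods are covered by conditioning on their random choices.

**Remark 3.** The first $n$ evaluations determine $A$ only to accuracy $\eta^q$, where $q=1+\alpha p_n$. By Gromov's waist inequality, some state is therefore compatible with a set of matrices of volume about $\eta^{qM}$. From a given state, however, $\tau$ evaluations gain a factor $\eta^\lambda$ only on a set of volume about $\eta^{\lambda(d-\tau)}$. Comparing these volumes gives (4).

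### 3.4 The recomputed Anderson mixing

Choose $1\le s'\le s\le d$ and put $h=\lceil d/s\rceil$, $h'=\lceil d/s'\rceil$ and $T=h+h'-1$. Define fixed matrices $P\in\mathbb R^{d\times s}$ and $U\in\mathbb R^{d\times s'}$ by
$$P_{\nu i}=\nu^{i/s},\qquad U_{\nu i}=\nu^{i/s'},\tag{5}$$
with rows numbered from $1$ and columns from $0$. Let $\mathcal O$ consist of the first $d$ rows of the stacked blocks $P^{\mathrm T},P^{\mathrm T}A,\ldots,P^{\mathrm T}A^{h-1}$. Let $\mathcal C$ consist of the first $d$ columns of $[U,AU,\ldots,A^{h'-1}U]$. If both are nonsingular, then
$$A^{-1}=\mathcal CH^{-1}\mathcal O,\qquad H=\mathcal OA\mathcal C.\tag{6}$$

The update $x+\mathcal CH^{-1}\mathcal Or$ is the AM projection step with the full history $(\mathcal C,-A\mathcal C)$. This history need not be stored. The small blocks $P^{\mathrm T}A^jU$, $1\le j\le T$, determine $H$, and $\mathcal O$ and $\mathcal C$ can be applied with a total of $T-1$ products.

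At the current point $x$, with returned value $y$, one evaluation approximates $Av$ by
$$D(v)=\frac{y-y(x+tv)}{t},\qquad t=\frac{\|y\|}{\|v\|},\qquad D(0)=0.$$

---

**Algorithm 1** One cycle of RC-AM

**Input:** $x$, its returned value $y$, and integers $s,s',L$. Stop whenever $y=0$.

1. For each column $u$ of $U$, store $P^{\mathrm T}D^j(u)$ for $1\le j\le T$. These numbers define an approximation $\widetilde H$ of $H$.
2. Repeat $L$ times:
   - Let $c$ be the first $d$ entries of $(P^{\mathrm T}D^j(y))_{0\le j<h}$.
   - Replace $c$ by $\widetilde H^{\dagger}c$, pad it with zeros, and split it into $c_0,\ldots,c_{h'-1}\in\mathbb R^{s'}$.
   - Set $v=Uc_{h'-1}$. For $j=h'-2,\ldots,0$, set $v\leftarrow D(v)+Uc_j$.
   - Set $x\leftarrow x+v$ and evaluate the new $y$.

---

**Theorem 3.** *RC-AM has at most $3s+4$ vectors and uses at most $(s'+L)T$ evaluations per cycle. For every $A\in\mathcal A$ outside the zero set of a nonzero polynomial on $\mathbb M$, there is a constant $C$ with the following property. For arbitrary errors in (3), if $C\eta\|r(x)\|^\alpha\le1$, then the output $x^+$ of a cycle satisfies*
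$$\|r(x^+)\|\le\big(C\eta\|r(x)\|^\alpha\big)^L\|r(x)\|.\tag{7}$$

Theorems 2 and 3 give matching bounds. Below, "optimal" refers to semialgebraic methods with $m$ vectors and to guarantees that hold for almost every $A\in\mathcal A$, all $x^*$ and all errors. Both corollaries hold for symmetric and for general matrices, uniformly for $8\le m\le d$.

**Corollary 1.** *For $\alpha=0$ and every integer $N\ge1$, the optimal number of evaluations to reach an error $O(\eta^N)$ is*
$$\Theta(d+Nd/m).$$

**Corollary 2.** *For fixed $\alpha>0$, the optimal order per evaluation, $\rho=\liminf_n(1+\alpha p_n)^{1/n}$, satisfies*
$$\ln m-2\ln\ln m-O_\alpha(1)\le d\ln\rho\le\ln m+\ln\ln m+O_\alpha(1).$$

The proofs are in Appendix B.3.

**Remark 4.** When $\alpha=0$, AM with a frozen history of $d$ coordinate differences reaches an error $O(\eta^N)$ in $d+N+1$ evaluations. For $N\ge d$, every method with $O(1)$ vectors is slower by a factor $\Omega(d)$. No reformulation of ST-AM can therefore preserve its equivalence to full memory under small relative errors.

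**Remark 5.** Since (7) allows arbitrary errors, RC-AM has the stated R-order, in the usual sense, on nonlinear maps with a Lipschitz Jacobian and generic $g'(x^*)$. If such maps are evaluated with errors $O(\|r\|^K)$, the restriction on $\rho$ applies with $\alpha=K-1$. Thus $d\ln\rho=\ln m+O(\ln\ln m)$ for every fixed integer $K\ge2$.

### 3.5 Exactly evaluated nonlinear maps

Theorem 2 uses a fresh error at each evaluation. The next theorem uses no evaluation errors. Here $\mathbb M$ is the space of all matrices.

**Theorem 4.** *Fix a semialgebraic method with memory $M$, an exponent $\alpha\in\{0,1\}$, a vector $b\neq0$, and $\tau\ge1$ such that*
$$t=\left\lfloor\frac{d-\tau}{4\sqrt{M+d}}\right\rfloor\ge1.$$
*Put $\bar p_0=0$ and $\bar p_{i+1}=\bar p_i+(7d/t)(1+\alpha\bar p_i)$. For every $i$ and almost every $A\in\mathcal A$, there are $C^2$ maps $g_\eta$, with fixed points tending to $A^{-1}b$, on which exact evaluation gives*
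$$p_{1+i\tau}\le\bar p_i.$$
*These maps satisfy $\|g_\eta'-(I-A)\|\le C\eta$ everywhere, with $C$ absolute. If $\alpha=1$, they also satisfy $\|g_\eta''\|\le C\eta$.*

The proof is in Appendix B.4. Two choices of $\tau$ give the analogues of the corollaries.

- Take $\alpha=0$, $\tau=\lfloor d/2\rfloor$ and $m+1\le d/64$. Accuracy $\eta^N$ then requires $\Omega(N\sqrt{d/m})-O(d)$ evaluations, whereas full memory needs $d+N+1$.
- Take $\alpha=1$, $d-\tau=\lceil d/\ln d\rceil$ and $m+1\le d/(16\ln^2d)$. The worst-case order then satisfies $d\ln\rho\le\frac12\ln(md)+O(\ln\ln d)$.

After rescaling, the second case is the setting of Theorem 2 of Wei et al. (2022): an exactly evaluated contraction with a Lipschitz Jacobian.

## 4 Conclusion

The equivalence between short and full memory depends on both symmetry and exact linearity. Without symmetry, $m$ vectors cost $\Theta(d/m)$ additional evaluations. Under small perturbations, they cost a factor $\Theta(d/m)$ in the linear rate and a factor of about $\ln d/\ln m$ in superlinear efficiency.

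The perturbation results are asymptotic as $\eta\to0$, with thresholds that depend on the method and the problem. We make no claim about the floating-point performance of RC-AM. For exactly evaluated nonlinear maps, the gap between $m$ and $\sqrt{md}$ remains open.

## A Additional preliminaries

We use standard facts about semialgebraic sets (Bochnak et al., 1998). A semialgebraic function is continuous and has locally constant sign outside a set of smaller dimension. Semialgebraic maps do not increase dimension, and some fiber has dimension at least that of the domain minus that of the image. The frontier $\overline Z\setminus Z$ of a nonempty semialgebraic set has smaller dimension than $Z$. A bounded semialgebraic function of $\eta$ has a limit as $\eta\to0$.

We write $f\asymp\eta^e$ if $c\eta^e\le f\le C\eta^e$ for positive constants, and set $\eta^\infty=0$.

**Lemma 1.** *Let $\Omega\subset\mathbb R^D$ be open and let $f:(0,1)\times\Omega\to\mathbb R$ be semialgebraic. Almost every point of $\Omega$ is the center of a ball $\mathcal U$ such that, on some $(0,\eta_0)\times\mathcal U$, the function $f$ is continuous and $|f|\asymp\eta^e$ for one $e\in\mathbb Q\cup\{\infty\}$.*

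*Proof.* Outside a set $Z$ of dimension at most $D$, the function is continuous with locally constant sign. The closure of $Z$ meets $\{\eta=0\}$ in dimension at most $D-1$. Around any other point of $\Omega$, we obtain continuity and constant sign on some $(0,\eta_0)\times\mathcal U$. Suppose this sign is nonzero.

The graph of $f$ satisfies a nontrivial polynomial identity $\sum c_{ij}(\omega)\eta^if^j=0$. Discard the zeros of the nonzero polynomials $c_{ij}$ and shrink $\mathcal U$. At each point, the two largest terms of the identity are comparable. For small $\eta$ they involve different powers of $f$. Hence $|f|\asymp\eta^e$ for some $e$ in a fixed finite set of rationals. These alternatives are separated for small $\eta$, so connectedness selects a single one. ∎

The waist theorem (Gromov, 2003; Memarian, 2011) states the following. If $k<n$ and $\sigma:S^n\to\mathbb R^k$ is continuous, then some fiber of $\sigma$ has, for every $\varepsilon>0$, an $\varepsilon$-neighborhood of measure at least that of the $\varepsilon$-neighborhood of an equatorial $S^{n-k}$.

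**Lemma 2.** *Let $\mathbb S$ be a sphere in $\mathbb R^D$. Every continuous $\sigma:\mathbb S\to\mathbb R^k$ has a fiber whose $\varepsilon$-neighborhood in $\mathbb R^D$ has volume at least $c\varepsilon^{k+1}$ for $0<\varepsilon<1$. Here $c>0$ depends only on $\mathbb S$ and $k$.*

*Proof.* If $k<D-1$, apply the waist theorem and thicken radially. Otherwise, the neighborhood of a single point suffices. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Part (i).** We shrink the open set finitely many times. The dimension of a span of continuous vector functions is lower semicontinuous, so we may take every such dimension below to be constant.

*Step 1: the first $d-1$ points do not span the solution.* We show by induction that, for $k\le\min(d-1,n+1)$, some $A$ in the set has $b\notin\operatorname{span}(Ax_1,\ldots,Ax_k)$.

Suppose this holds at $A$ for $k-1$ but fails for $k$. Then $x_k$ is independent of its predecessors. We can perturb $Ax_k$ slightly, keeping all earlier products fixed, so that it leaves the proper subspace $\operatorname{span}(b,Ax_1,\ldots,Ax_{k-1})$. This does not change $x_1,\ldots,x_k$, and proves the claim for $k$.

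Consequently $t:=n-d+2\ge1$. On a smaller open set, the component $u=u(A)$ of $A^{-1}b$ orthogonal to $x_1,\ldots,x_{d-1}$ is continuous and nonzero.

*Step 2: one state solves many systems.* Put $N=\lfloor(d-1)/(2t)\rfloor$. Fix small vectors $w_1,\ldots,w_N$ such that $b,w_1,\ldots,w_N$ are independent. After shrinking, every $A+w_iu^{\mathrm T}$ lies in the original open set. These matrices all produce the same state $S_{d-1}$ as $A$.

Run their $N$ continuations one after another. Each has $t$ points, including its output $x^{(i)}$. Given $S_{d-1}$ and $u$, all continuations can be simulated by multiplying these $Nt$ points by $A$. Moreover,
$$Ax^{(i)}=b-(u^{\mathrm T}x^{(i)})w_i.\tag{8}$$
The coefficient $u^{\mathrm T}x^{(i)}$ is nonzero. Otherwise $x^{(i)}=A^{-1}b$, whose inner product with $u$ is $\|u\|^2$.

Call a point *new* if it is independent of the preceding points in this joint run, and let $v\le Nt$ be the number of new points. Let $Y$ be the span of $b,w_1,\ldots,w_N$ and the products obtained so far. Initially $\dim Y=N+1$. By (8), at the end $\dim Y\le v+1$. Thus at least $N$ new points have a product that already lies in the current $Y$. Such a product is determined by $Y$ and at most $Nt+1$ of its coordinates. After shrinking, the positions of these points and the choices of coordinates are fixed.

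*Step 3: encoding $A$.* Record the following data:

- $S_{d-1}$ and $u$;
- the products at all new points, using only the selected coordinates for $N$ of them;
- the products of $A$ with $d-v$ fixed vectors that complete the new points to a basis.

The last choice is possible on a smaller open set. Simulating the joint run recovers $A$ from this record. The record is therefore a continuous injection from an open subset of $\mathbb R^{d^2}$ into a space of dimension at most $M+d+d^2-N(d-Nt-1)$. Invariance of domain gives
$$M+d\ge N(d-Nt-1)\ge\frac{(d-1)^2}{4t}-\frac d2,$$
which implies (2).

**Part (ii).** Put $J=I-A$ and $h=\lceil d/s\rceil$. The first evaluation gives $b$, and each later one gives a product with $J$. For a polynomial $\pi$, define
$$u_\pi=\pi(J)b,\qquad w_\pi=A^{-1}\big(\pi(1)b-u_\pi\big).$$
Both are linear in $\pi$. They satisfy $u_1=b$, $w_1=0$, $u_{z\pi}=Ju_\pi$ and $w_{z\pi}=w_\pi+u_\pi$.

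With $P_i$ the columns of $P$ in (5), define $\lambda_{js+i}(\phi)=P_i^{\mathrm T}J^j\phi(J)b$. Assume that all leading principal minors of $(\lambda_k(z^l))_{0\le k,l<d}$ are nonzero. This holds for almost every $(A,b)$. Indeed, for $J=\operatorname{diag}(1,\ldots,d)$ and $b=(1,\ldots,1)^{\mathrm T}$, the entries are $\sum_\nu\nu^{k/s}\nu^l$, and the minors are positive by the Cauchy–Binet formula.

Let
$$W^j=\{z^j\phi:\lambda_k(\phi)=0\text{ for }k<js\},$$
and let $W_n^j$ be its elements of degree at most $n$. Since $\lambda_k(z\phi)=\lambda_{k+s}(\phi)$, we have $W^{j+1}\subset W^j$. Let $j(n)$ be the largest $j\ge0$ with $(j+1)s+j\le n$, or $0$ if there is none. For $n\le n_*:=d+h-1$ and $j=j(n)$, we have $j\le h-1$ and
$$\dim W_n^j=n-j+1-js\le2s+1.$$

After $n$ products, the method stores $b$, the moments $P^{\mathrm T}J^lb$ for $l\le n$, and $(\pi,u_\pi,w_\pi)$ for a basis of $W_n^{j(n)}$. Since $n_*+1\le2d$, this takes at most $(10s+5)d$ numbers.

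To advance, it chooses a monic $\pi\in W_n^j$ of degree $n$ with $z\pi\in W^j$. For $j=0$, take $z^n$. Otherwise take $z^j\phi$, where $\phi$ is monic of degree $n-j$ and $\lambda_k(\phi)=0$ for $k<(j+1)s$. If $(j+1)s\le d$, the condition on the minors provides $\phi$. If not, a multiple of the characteristic polynomial $\chi$ of $J$ does. These equations involve only stored moments, so a solution can be selected semialgebraically. One product now gives the next moment and a basis of $W_{n+1}^j\supset W_{n+1}^{j(n+1)}$.

At $n=n_*$, the moments determine $\chi$ as the unique monic polynomial of degree $d$ annihilated by $\lambda_0,\ldots,\lambda_{d-1}$. The polynomial $\pi=z^{h-1}\chi$ lies in the stored space, has $u_\pi=0$, and satisfies $\pi(1)=\det A\ne0$. Hence $A^{-1}b=w_\pi/\pi(1)$. ∎

### B.2 Proof of Theorem 2

We first bound the set of matrices on which one fixed strategy makes large progress.

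**Lemma 3.** *Let $\mathcal K\subset\mathcal A$ be compact and let $0<\gamma<d-\tau$. There is a constant $C$ such that, for every $b\ne0$, every $\xi>0$, and every Borel rule choosing $v_j$ from $Av_1,\ldots,Av_{j-1}$,*
$$\operatorname{vol}\{A\in\mathcal K:\operatorname{dist}(b,\operatorname{span}(Av_1,\ldots,Av_\tau))\le\xi\|b\|\}\le C\xi^\gamma.$$

*Proof.* We may assume the $v_j$ are orthonormal: orthogonalize them, and replace a dependent query by a new direction. Put $V_j=[v_1,\ldots,v_j]$ and $W_j=\operatorname{range}(AV_j)$, and define
$$\Pi_j=I-AV_j(V_j^{\mathrm T}AV_j)^{-1}V_j^{\mathrm T},\qquad z_j=\operatorname{dist}(\Pi_jAv_{j+1},\mathbb R\Pi_jb).$$
Set $\Pi_0=I$, and set $z_j=1$ if the inverse does not exist. The map $\Pi_j$ projects onto $V_j^\perp$ along $W_j$. Its norm is uniformly bounded on $\mathcal K$, because $A+A^{\mathrm T}$ is uniformly positive definite there.

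For any vector $w$, computing the area spanned by $b$ and $w$ modulo $W_j$ in two ways gives
$$\operatorname{dist}(b,W_j+\mathbb Rw)\operatorname{dist}(w,W_j)=\operatorname{dist}(b,W_j)\operatorname{dist}(w,W_j+\mathbb Rb).$$
Take $w=Av_{j+1}$. On $\mathcal K$ we have $\|w\|\le2$, and the last factor is at least $z_j/\|\Pi_j\|$. Therefore
$$\operatorname{dist}(b,W_\tau)\ge c\|b\|\prod_{j<\tau}z_j\qquad(A\in\mathcal K).\tag{9}$$

Now give $A$ independent standard Gaussian entries. In the symmetric case, use the Gaussian orthogonal ensemble with off-diagonal variance one. Conditioning on the first $j$ products fixes $V_j$ and $\Pi_j$, and imposes only the linear constraint that $AV_j$ is given.

By rotation invariance, the component of $Av_{j+1}$ in $V_j^\perp$ is then Gaussian with covariance at least the identity, independently of the other component. Since $\Pi_j$ is the identity on $V_j^\perp$, the variable $z_j$ is the norm of a vector with uniformly bounded conditional density in dimension at least $d-j-1\ge d-\tau>\gamma$. The conditional expectation of $z_j^{-\gamma}$ is thus uniformly bounded, and
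$$\mathbb E\prod_{j<\tau}z_j^{-\gamma}\le C.$$
Markov's inequality and (9) bound the Gaussian measure of the stated set by $C\xi^\gamma$. The Gaussian density is bounded below on $\mathcal K$. ∎

***Proof of Theorem 2.*** Fix $n$ and $\tau$. The run is semialgebraic in $\eta$ and $\omega=(A,x^*,\theta_1,\ldots,\theta_{n+\tau})$. Apply Lemma 1 to the coordinates of its states and points, and to its errors. Almost every $\omega^0$ has a neighborhood $\mathcal U$ on which, for small $\eta$, the run is continuous and
$$\|x_k-x^*\|\asymp\eta^{e_k},\qquad k\le n+\tau,\tag{10}$$
uniformly. We may assume that $p_n<\infty$ and $p_{n+\tau}>p_n$. Choose $a\le n$ with $e_a=p_n$, put $q=1+\alpha p_n$, and take any finite $\lambda$ with $0<\lambda\le p_{n+\tau}-p_n$. Constants below do not depend on $\eta$.

*Step 1: a large fiber.* Fix $x^*$ and all $\theta_k$ at their values in $\omega^0$. Let $A$ range over a small sphere $\mathbb S\subset\mathbb M$ around $A^0$. For each small $\eta$, the map
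$$\sigma(A)=(S_n,x_a,b),\qquad b=A(x^*-x_a),$$
is continuous from $\mathbb S$ to $\mathbb R^{M+2d}$. Fix a small constant $\kappa>0$. By Lemma 2, some fiber has a $\kappa\eta^q$-neighborhood $\mathcal N$ with
$$\operatorname{vol}\mathcal N\ge c\,\eta^{q(M+2d+1)}.\tag{11}$$
From now on, $(S_n,x_a,b)$ denotes the value of $\sigma$ on this fiber.

*Step 2: every matrix in $\mathcal N$ can produce this state.* Let $A'\in\mathcal N$, and choose $A$ in the fiber with $\|A'-A\|\le\kappa\eta^q$. Define
$$r'(x)=b-A'(x-x_a),$$
whose zero is $x^{*\prime}=x_a+A'^{-1}b$. For the points $x_k$, $k\le n$, of the run with $A$, (10) gives $\|x_k-x_a\|\le C\|r(x_k)\|$ and $\eta^q\le C\eta\|r(x_k)\|^\alpha$. Hence
$$\|r'(x_k)-r(x_k)\|\le C\kappa\eta^q\|r(x_k)\|\le C\kappa\eta\|r(x_k)\|^{1+\alpha}.$$
It follows that the same returned values can be written as
$$y_k=r'(x_k)+\eta\|r'(x_k)\|^{1+\alpha}\theta_k',\qquad\|\theta_k'-\theta_k\|\le C\kappa.$$
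Also $\|x^{*\prime}-x^*\|\le C\kappa$. For small $\kappa$, the data
$$\omega'=(A',x^{*\prime},\theta'_1,\ldots,\theta'_n,\theta_{n+1},\ldots,\theta_{n+\tau})$$
therefore lie in $\mathcal U$ and produce the state $S_n$.

*Step 3: comparison of volumes.* The next $\tau$ evaluations for $\omega'$ are determined by the fixed quantities $S_n,x_a,b,\eta,\theta_{n+1},\ldots,\theta_{n+\tau}$ and by the products $A'(x_k-x_a)$. They form a single rule as in Lemma 3, common to all $A'\in\mathcal N$. Since $\omega'\in\mathcal U$, (10) shows that one of these points satisfies
$$\|b-A'(x_k-x_a)\|\le C\eta^{p_n+\lambda}\le C\eta^\lambda\|b\|.$$
Lemma 3 gives $\operatorname{vol}\mathcal N\le C\eta^{\gamma\lambda}$ for every $\gamma<d-\tau$. Comparing with (11) as $\eta\to0$ yields $\gamma\lambda\le q(M+2d+1)$. This proves (4).

Finally, apply Lemma 1 to the first $d$ evaluations. Fix $b=r(0)$ and the $\theta_k$, and let $A$ range over a small ball, with $x^*=A^{-1}b$. If $p_d>0$, Lemma 3 with $\tau=d-1$ bounds the volume of this fixed ball by a positive power of $\eta$, which is impossible. A countable union of exceptional null sets completes the proof. ∎

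### B.3 Proofs of Theorem 3 and the corollaries

***Proof of Theorem 3.*** The setup uses $s'T$ evaluations, and each correction uses $(h-1)+(h'-1)+1=T$. We have
$$s'T\le d+s'd/s+s'\le3d.\tag{12}$$
The stored blocks occupy at most $3sd$ numbers. The remaining state is $x,y,c,v$.

For $A=\operatorname{diag}(1,\ldots,d)$, both $\mathcal O$ and $\mathcal C$ are nonsingular Vandermonde matrices. Thus $\det\mathcal O\det\mathcal C$ is a nonzero polynomial on either space $\mathbb M$. Fix $A\in\mathcal A$ outside its zero set.

Let $\varepsilon=\eta\|r(x)\|^\alpha$ at the start of the cycle, and suppose it is small. Consider any base point whose residual $r$ is no larger than the initial one. There $\|y-r\|\le\varepsilon\|r\|$, and the point $x+tv$ has a residual of norm $O(\|r\|)$. Hence
$$\|D(v)-Av\|\le C\varepsilon\|v\|.$$
The setup and each correction contain a fixed finite number of these products. Consequently $\widetilde H=H+O(\varepsilon)$ has a bounded inverse, and (6) shows that the correction equals $A^{-1}r+O(\varepsilon\|r\|)$. Each correction therefore multiplies the residual norm by at most $C\varepsilon\le1$. Induction gives (7). ∎

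***Proof of Corollary 1.*** Theorem 2 with $\tau=\lfloor d/2\rfloor$ gives $p_{d+i\tau}\le2(m+3)i$. Reaching $p_n\ge N$ thus requires $n=\Omega(d+Nd/m)$.

Conversely, take $s=s'=\lfloor(m-4)/3\rfloor\ge m/9$ and $L=N$. By Theorem 3 and (12), at most $1+3d+3Nd/s$ evaluations suffice. ∎

***Proof of Corollary 2.*** Put $k=\lceil\ln m\rceil\ge3$ and $\tau=d-\lceil d/k\rceil\ge d(1-2/k)$. By (4), the quantity $1+\alpha p_n$ grows by a factor of at most $1+\alpha k(m+3)$ in $\tau$ evaluations. Hence
$$d\ln\rho\le\frac{\ln(1+\alpha k(m+3))}{1-2/k}=\ln m+\ln\ln m+O_\alpha(1).$$

For the other direction, take $s=\lfloor(m-4)/3\rfloor$, $s'=\lceil s/k\rceil$ and $L=\lceil s'/k\rceil$. We may assume $s\ge k^2$, since the $O_\alpha(1)$ term covers bounded $m$. By (12), a cycle has at most $d(1+4/k)(1+2/k)$ evaluations. By (7), it multiplies the guaranteed value of $1+\alpha p_n$ by $1+\alpha L\ge1+\alpha s/k^2$. Taking logarithms proves the claim. ∎

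### B.4 Proof of Theorem 4

We construct residuals $r(x)=F(Ax)$, where $F$ depends semialgebraically on $\eta$ and does not depend on $A$. An evaluation is then determined by one product with $A$. Begin with $F(u)=b-u$. Fix a piecewise polynomial $C^2$ cutoff $\psi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

*Step 1: adding a perturbation.* Put $n=1+i\tau$ and $p=\bar p_i$. Suppose inductively that $p_n\le p$ for almost every choice of $A$ and of the parameters introduced so far. Suppose also that $F'=-I+O(\eta)$, and that $F$ is affine within distance $R=\eta^{p+1}$ of its zero $u^*=b+O(\eta)$. With $q=1+\alpha(p+1)$, define
$$\widetilde F(u)=F(u)+\eta^q\,\psi(\|u-u^*\|/R)\,\big(\Theta(u-u^*)+R\theta\big),$$
where the matrix $\Theta$ and the vector $\theta$ have norms below $2^{-i}$.

The added term has first derivative $O(2^{-i}\eta)$. If $\alpha=1$, its second derivative is also $O(2^{-i}\eta)$. For small $\eta$, it does not change the first $n$ evaluations. The new zero is
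$$\tilde u=u^*+\eta^qR(\theta+O(\eta)),$$
and $\widetilde F$ is affine within distance $R/4$ of it.

For the run on $\widetilde F$, put
$$W_a=\operatorname{span}(u^*,Ax_{n+1},\ldots,Ax_{n+a}),\qquad\delta_a=\operatorname{dist}(\tilde u,W_a).$$
By Lemma 1, near almost every parameter value we have $\delta_a\asymp\eta^{f_a}$ uniformly, for $a\le\tau+t$. Work in such a neighborhood. Since generic $\theta$ is not parallel to $b$, we have $f_0=p+1+q$. We claim that
$$f_{a+t}\le f_a+q\qquad(0\le a<\tau).\tag{13}$$
This implies $p_{n+\tau}\le p+1+q(1+\lceil\tau/t\rceil)\le\bar p_{i+1}$, which completes the induction.

*Step 2: parallel continuations.* Suppose (13) fails. Fix all parameters except $A$. Put $M'=M+d$ and $N=\lfloor2tM'/(d-\tau)\rfloor+1$. The choice of $t$ gives
$$(N+1)(t+1)\le\frac{8t^2M'}{d-\tau}\le\frac{d-\tau}2.\tag{14}$$

Let $e$ be the normalized component of $\tilde u$ orthogonal to $W_a$. Replacing $\Theta$ by $\Theta+we^{\mathrm T}$ leaves the first $n+a$ evaluations unchanged. It moves the zero by
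$$\eta^q\delta_a(w+O(\eta)).\tag{15}$$

A bar over a subspace will denote its limit as $\eta\to0$. After shrinking the open set of matrices, choose a fixed $N$-dimensional space $B$ with $B\cap\overline W_a=0$. Let $w_0=0$, and let $w_1,\ldots,w_N$ be a basis of $B$ small enough that every $\Theta+w_le^{\mathrm T}$ stays in the neighborhood.

Run these $N+1$ continuations in parallel for $t$ rounds. Let $V_0=A^{-1}W_a$, and let $V_j$ be spanned by $V_0$ and all points of the first $j$ rounds. By the failure of (13), each continuation has its zero within $o(\eta^q\delta_a)$ of $AV_t$. Taking differences and using (15), we obtain $B\subset A\overline V_t$.

Shrink again so that $v_j=\dim V_j$ and $k_j=\dim(B\cap A\overline V_j)$ are constant. Then $k_0=0$ and $k_t=N$.

*Step 3: progress in one round.* For fixed $\eta$, consider the triple
$$\big(V_j,\;V_{j-1},\;A|_{V_{j-1}}\big).$$
We represent subspaces by orthogonal projectors, and the restriction by $A$ times the corresponding projector. Simulation determines the triple from $S_n$, $A^{-1}u^*$, and the products of $A$ with those generating points of $V_{j-1}$ that are independent of their predecessors. Its range therefore has dimension at most $M'+dv_{j-1}$.

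The union of these ranges over $\eta$, with $\eta$ as an extra coordinate, has dimension at most one larger. The limiting triples lie in its frontier, so they also form a set of dimension at most $M'+dv_{j-1}$. Some fiber of the limiting map thus has codimension at most $M'$ in the affine space of matrices with the prescribed restriction to $\overline V_{j-1}$.

On this affine space, the induced linear map
$$\overline V_j/\overline V_{j-1}\longrightarrow\mathbb R^d/(B+A\overline V_{j-1})$$
is a surjective affine function of $A$. On the fiber, its kernel has dimension $k_j-k_{j-1}$. Matrices with $n_1$ rows, $n_2$ columns and a $k$-dimensional kernel have codimension $k(n_1-n_2+k)$. Here, by (14),
$$n_1-n_2\ge d-N-v_j\ge d-\tau-(N+1)(t+1)\ge\frac{d-\tau}2.$$
Hence $(k_j-k_{j-1})(d-\tau)/2\le M'$. Summing over $j=1,\ldots,t$ gives $N\le2tM'/(d-\tau)$, contrary to the choice of $N$. This proves (13) and the theorem. ∎
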